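# Minimizing Training Errors is NP-Hard, under Randomized Reductions, for Every Tame Affine-Invariant Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of configuring a classifier so that it errs on as few items as possible in a list of labelled rational vectors. We prove the problem *NP*-hard, under zero-error randomized Turing reductions, for every non-trivial class of classifiers that is closed under affine maps of its input, has polynomial VC dimension, and whose members change value at most exponentially often along a line. One reduction serves for all such classes, and it never looks inside a classifier. In particular, every uniform polynomial-size family of feed-forward networks with a fully connected input layer is hard to train in this sense. This holds for any depth, widths and internal wiring, and for any mixture of threshold, rectified, logistic or other standard node functions. We also discuss which remedies the theorem excludes and which it leaves open.

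## 1 Introduction

Judd [17] proved that it is *NP*-complete to decide whether a given network can perform a given task. His reduction chooses the network, whereas in practice the designer chooses it. He therefore asked whether some rule of design would make learning tractable, and he proposed candidates: a lower bound on fan-in, a lower bound on depth, and a preparatory computation on the architecture. He also argued, from several examples, that the choice of node functions does not matter. These questions concern *all* architectures and *all* node functions, so no list of hard examples can settle them.

The list has nevertheless grown long. It includes three-node networks [6,9], two-layer networks in the plane [13], and networks built to encode equations over the reals [1,14]. When the object is to minimize the number of errors, it includes the perceptron [16,12], various threshold and sigmoidal networks [4,8], and polynomial threshold functions of constant degree [11,5]. Hirahara [15] treats programs and circuits under a size bound chosen by the reduction. Each of these proofs is fitted to its own class. Hardness does not automatically pass to a larger class, because a network with many spare weights can satisfy the gadgets of a reduction in unintended ways.

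Results that ignore the form of the classifier are known under average-case and cryptographic assumptions [7,24]. They work by ruling out learning with arbitrary hypotheses, and there are formal obstacles to basing that approach on the hardness of *NP* [3].

This paper proves *NP*-hardness without using the form of the classifier. We assume only that the class is non-trivial, is closed under affine changes of the input, and obeys two size bounds that ordinary networks satisfy. The networks may be larger than their input dimension by any polynomial factor. To our knowledge no earlier *NP*-hardness theorem for learning has this generality. Its closest relatives in spirit are the theorems of Lewis and Yannakakis on node deletion [20] and of Thapper and Živný on valued constraints [23].

Our problem differs from Judd's in two ways. Stimuli are rational vectors rather than bit strings, and we count errors rather than forbid them. The second change is unavoidable, since a perceptron can be loaded without error, whenever that is possible, by linear programming.

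Section 2 gives the definitions and Section 3 the results. Section 4 lists the remedies they exclude, and Section 5 describes their limits. The proofs are in the appendix.

## 2 A Formalization of Loading with Errors

### 2.1 Tasks

An *item* is a pair $(\sigma,\rho)$ consisting of a stimulus $\sigma\in\mathbb Q^s$, written in binary, and a response $\rho\in\{0,1\}$. A *task* $T$ is a finite list of items. A stimulus may occur several times, with either response. For $h:\mathbb R^s\to\{0,1\}$, let $\mathrm{err}(h,T)$ be the number of items with $h(\sigma)\ne\rho$.

### 2.2 Architectures and Node Functions

An *architecture* is a directed acyclic graph whose vertices are $s$ *input posts* and some *nodes*, one of which is the output node. Every node forms a weighted sum of its incoming signals and adds a bias. Each other node $v$ applies a prescribed function $\chi_v:\mathbb R\to\mathbb R$ to this sum, while the output node answers 1 exactly when its sum is positive. A *configuration* is any choice of real weights and biases.

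We call $\chi_v$ *standard* if

- it is computed by a loop-free program using real constants, $+$, $-$, $\times$, $\div$, $\exp$, and branching on signs, and
- it has two points of continuity at which its values differ.

Threshold, rectified-linear, logistic, hyperbolic tangent, Gaussian and non-constant polynomial functions are all standard. The *size* of an architecture is the number of its vertices and edges plus the total length of these programs.

### 2.3 Classes of Mappings

Let $H$ be any class of functions $\mathbb R^s\to\{0,1\}$. It is *affine-invariant* if $h\circ\alpha\in H$ for every $h\in H$ and every affine map $\alpha:\mathbb R^s\to\mathbb R^s$, invertible or not. The mappings of an architecture have this property if every node that reads an input post reads them all, because $\alpha$ can be absorbed into the weights and biases.

A *change* in a sequence of bits is a pair of consecutive terms that differ. We call $H$ *$d$-tame* if it meets three conditions.

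- **(T1)** Some member of $H$ takes each of the values 0 and 1 at infinitely many points of one line.
- **(T2)** The VC dimension of $H$ is at most $d$.
- **(T3)** On any sequence of points taken in order along a line, every member of $H$ has at most $2^d$ changes.

The first condition excludes trivial classes. The second says that polynomially many examples suffice for learning. The third still allows the exponential oscillation of deep networks. We do not assume that $H$ has a parametrization or that its members are computable.

### 2.4 The Computational Problem

The counterpart of Judd's performability problem is

$$MaxPerf_H=\{(T,b):\ \mathrm{err}(h,T)\le b\text{ for some }h\in H\}.$$

For a family $H_1,H_2,\dots$ with $H_s$ defined on $\mathbb R^s$, the dimension of the stimuli determines which class is meant. The family is fixed in advance and is not part of the instance.

Throughout, *NP-hard* means hard under zero-error randomized polynomial-time Turing reductions. A polynomial-time algorithm for such a problem would give $NP=ZPP$, and a bounded-error randomized one would give $NP=RP$. Logarithms are to base 2.

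## 3 The Intractability of Every Tame Invariant Class

**Theorem 1** *There is a single randomized oracle algorithm with the following property. Its input is a graph with $n$ vertices and integers $d\ge1$ and $s\ge n+30\log(n+d)+301$. Its oracle is $MaxPerf_H$ for an arbitrary $d$-tame affine-invariant class $H$ on $\mathbb R^s$. In time polynomial in $s+d$, it either decides correctly whether the graph is 3-colorable or reports failure. Failure has probability at most $1/2$.*

**Corollary 2** *Let each $H_s$ be affine-invariant and $s^{O(1)}$-tame. Then MaxPerf is NP-hard for the family $(H_s)$. Moreover, the family has no polynomial-time proper agnostic PAC learner over rational stimuli unless $NP=RP$.*

**Theorem 3** *Fix $\varepsilon>0$. For each $s$, let $A_s$ be an architecture with $s$ input posts, size $s^{O(1)}$, standard node functions, and a path from some input post to the output node. Suppose that every node reads either no input post or at least $s^\varepsilon$ of them. If the graphs can be constructed in polynomial time, then MaxPerf is NP-hard for the family $(A_s)$. Whether or not they can, the problem has no polynomial-size circuits unless $NP\subseteq P/poly$.*

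The reduction knows nothing about $H$, so it lets the oracle build the gadget. It first asks for the best fit $f^*$ to a random task that is too rich for $H$. It then adds one input coordinate for each vertex of the graph. By invariance, a coloring yields a member of $H$ whose slices in the new coordinates are slightly displaced copies of $f^*$.

Conversely, every tilted slice of any member of $H$ belongs to the class, so no slice can fit the random task better than $f^*$ does. If the slices are almost optimal on average, then each one is almost optimal. This forces the displacement of the decision boundary to be a polynomial of low degree, and a coloring can be read from that polynomial.

The oracle has one way to evade the argument, which is to break the boundary into several sheets. The reduction then moves to a finer scale around a randomly chosen sheet and starts again. Conditions (T2) and (T3) limit how often this can happen.

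## 4 Why Redesigning the Network Does Not Help

Earlier theorems left a designer free to reply that the hard network was not the one in use. For minimizing errors on rational stimuli, within the hypotheses above, the following replies now fail.

- *"Our nodes will have large fan-in."* Large fan-in from the input posts is the hypothesis of Theorem 3.

- *"Our networks will be very deep, very wide, or modular."* Behind the nodes that read the input, the wiring in Theorem 3 is arbitrary. The size may be any polynomial in the number of inputs.

- *"We will find a better node function."* Theorem 3 allows every standard function, with a different one at each node. Corollary 2 does not require a network at all.

- *"We will analyze the architecture before the task arrives."* Unlimited preparation that leaves polynomially many bits of advice for a polynomial-time loader yields polynomial-size circuits. This would put *NP* inside $P/poly$.

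- *"We need only 99% accuracy."* Deciding whether any fixed rational accuracy strictly between 50% and 100% can be reached is equally hard (Corollary 6 in the appendix).

- *"Our output is graded."* For a logistic output node, hardness persists under the 0.1/0.9 criterion of [17] and under total absolute error (Corollary 7).

- *"We care about new stimuli."* A learner that reliably returns a nearly best member of its own class is excluded by Corollary 2, unless $NP=RP$.

## 5 Why There is Still Room

The hard tasks are larger than the capacity of the class by a polynomial of high degree, and their stimuli have polynomially many bits. The results say nothing about a network that is enlarged until it can memorize its task. They do not cover binary stimuli, bounded fan-in, or benign distributions of stimuli.

The results concern the exact optimum, or equivalently an error rate within an arbitrary inverse polynomial of it. For particular classes, deterministic reductions with constant gaps are known [4,5,12], and in that respect those theorems are stronger. We do not know whether every tame invariant class has a constant gap.

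Loading without errors has tractable cases among the tame invariant classes, such as the polynomial threshold functions of any fixed degree. Polynomials are likewise an exception for least-squares regression. It would be valuable to identify all the exceptions in these two settings.

Three of our four hypotheses cannot simply be dropped. Thresholds on a single coordinate are tame and easy to optimize, but not invariant. The constant functions lack only (T1). Polynomial threshold functions of degree $2^s$ lack only (T2), and they fit every consistent task of at most $2^s$ items. We do not know whether (T3) is needed.

## 6 Conclusions

Judd suspected that the difficulty of loading is independent of the node functions, and hoped that it might depend on the architecture. For minimizing errors on rational stimuli, with standard nodes and a densely read input, it depends on neither. The hardness follows from the affine symmetry of the class and from bounds on its capacity. Any design for which the problem is tractable must give up one of the hypotheses of Theorem 1, unless $NP=RP$.

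## Appendix

We prove two lemmas, then Theorem 1, then its consequences. We write $[\,\cdot\,]$ for the indicator of a statement. We use Sauer's lemma [22] in the following form: a class of VC dimension at most $d$ has at most $(N+1)^d$ restrictions to any $N$ points.

**Parameters.** Let the graph have vertices $1,\dots,n$ and a non-empty edge set $E$. Let $B$ be the least power of two that is at least $\max(2d,n^2,2^{20})$. Put

$$k=15\log B,\qquad m=2^k=B^{15},\qquad \Lambda=m^8,\qquad W=m^9,\qquad Q=2^B,$$

$$\theta=B^{13},\qquad \theta_0=B^{11},\qquad D=B^8,\qquad R=B^6.$$

Then $|E|\le B$, $d\le B/2$, $k\le B/1000$ and $s\ge n+k+1$. All the parameters except $Q$ are polynomial in $n+d$.

We set any surplus coordinates to zero. The restricted class is again invariant and $d$-tame, since the line in (T1) can be moved onto a coordinate axis. So we may write a stimulus as $(x,u,t)\in\mathbb R^k\times\mathbb R\times\mathbb R^n$. Let $H_0$ consist of the functions $(x,u)\mapsto h(x,u,0)$ with $h\in H$. Invariance gives two facts.

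- **(I1)** If $f\in H_0$ and $w\in\mathbb R^n$, then $(x,u,t)\mapsto f(x,u-w\cdot t)$ is in $H$.
- **(I2)** If $g\in H$ and $\alpha:\mathbb R^k\to\mathbb R^n$ is affine, then $g^\alpha(x,u)=g(x,u,\alpha(x))$ is in $H_0$.

When $\alpha$ has the constant value $t$, we write $g^t$.

The points of $X=\{0,1\}^k$ are called *sites*. A *window* at site $x$, with rational center $c_x$ and rational spacing $\eta>0$, is the sequence of points $(x,c_x+\eta i)$ for integers $|i|\le2W$. A function is *flat*, *clean* or *split* on the window according as it has no change, exactly one change, or at least two changes there.

**Lemma 4** *Given a finite set $Z$ of rational points and integers $c(z)$, the oracle lets us find the values on $Z$ of some $h\in H$ that minimizes $\sum_z c(z)h(z)$. The time is polynomial in the length of $Z$ and in $\sum_z|c(z)|$.*

Proof: Form a task with $|c(z)|$ copies of each $z$, with response 0 if $c(z)>0$ and response 1 if $c(z)<0$. Its error count differs from the given sum by a constant. Find the least attainable count $b$. Now take each $z\in Z$ in turn. Append $(z,0)$ if $b$ remains attainable, and append $(z,1)$ otherwise. At each stage some minimizer agrees with all the appended items. □

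The lemma applies to $H_0$ by taking $t=0$. In particular, values known to be taken by a member of $H_0$ can be extended to further points so that they are still taken by a member of $H_0$.

**Lemma 5** *Suppose we are given windows with common spacing $\eta$ at a set $S$ of at least $m/2$ sites. Suppose we are also given the values on them of some $f_0\in H_0$ that is clean on each, with its change between $i=0$ and $i=1$. Then a randomized polynomial-time oracle procedure does one of the following:*

*(a) it decides correctly whether the graph is 3-colorable;*

*(b) it returns the values on the windows of some $f\in H_0$ that is flat on none of them and split on at least $\theta$;*

*(c) it reports failure.*

*Outcome (c) has probability at most $2^{-m/32}$.*

Proof: For $f\in H_0$, $x\in S$ and $i\in\mathbb Z$, put

$$f_x(i)=f(x,c_x+\eta i)\oplus f_0(x,c_x).$$

Say that $f_x$ is a *step at $p$* if $f_x(i)=[i>p]$ throughout the window. Thus $f_0$ gives a step at 0 at every site. Each $f_x(i)$ is either a value of $f$ or one minus that value, so Lemma 4 applies to integer combinations of these quantities.

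**The first task.** Define

$$\omega(i)=i\cdot\max(0,W-|i|)^2 .$$

As a function of a real variable, $\omega$ is continuously differentiable, $|\omega'|\le W^2$, and $\omega'$ has Lipschitz constant $4W$. Choose targets $\tau_x\in\{-\Lambda,\Lambda\}$ independently and uniformly. Let

$$\Phi_x(f)=\sum_{i\in\mathbb Z}\omega(i-\tau_x)\big([i>\tau_x]-f_x(i)\big),\qquad \Phi(f)=\sum_{x\in S}\Phi_x(f).$$

Every term is non-negative, and only points of the windows contribute. If $f_x$ is a step at $p$, then $\Phi_x(f)=V(p-\tau_x)$, where

$$V(0)=0,\qquad V(q)-V(q-1)=\omega(q).$$

Hence $\Phi(f_0)\le m\Lambda^2W^2=m^{17}W^2$.

We shall twice use the following observation.

> $(*)$ If $\Phi(f)\le2m^{17}W^2$, then at every $x\in S$ either $f$ is split or $f_x$ is a step at some $p$ with $|p-\tau_x|<W/2$.

In every other case, $f_x(i)$ differs from $[i>\tau_x]$ on the whole range $W/4\le i-\tau_x<W/2$ or on the whole range $W/4\le\tau_x-i<W/2$. Each range has $W/4$ points, all with $|\omega(i-\tau_x)|\ge W^3/16$. So $\Phi_x(f)\ge W^4/64>2m^{17}W^2$, which proves $(*)$.

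Use Lemma 4 to find the values on the windows of a minimizer $f^*$ of $\Phi$ over $H_0$. Observation $(*)$ applies to $f^*$. If $f^*$ is split on at least $\theta$ windows, return it as outcome (b).

Otherwise let $S'$ be the set of sites at which $f^*_x$ is a step at some $p_x$ with

$$\Lambda\le|p_x-\tau_x|<W/2. \tag{1}$$

Report failure if $|S'|<m/16$.

To bound the chance of failure, say that $f$ *misses* at $x$ if either $f_x(0)=1$ and $\tau_x=\Lambda$, or $f_x(0)=0$ and $\tau_x=-\Lambda$. A fixed $f$ misses at each site independently with probability $1/2$. By Hoeffding's inequality it has fewer than $m/8$ misses with probability at most $e^{-m/16}$. There are at most $(m+1)^d\le2^{B^2}$ patterns $(f_x(0))_{x\in S}$. So, except with probability $2^{-m/32}$, every $f\in H_0$ has at least $m/8$ misses. A site where $f^*$ misses and is not split lies in $S'$. In that event $|S'|\ge m/8-\theta\ge m/16$.

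**The second task.** Let $\delta_v$ be the $v$th unit vector of $\mathbb R^n$. For each edge $e=(v,v')$, oriented arbitrarily, put

$$t_e(z)=\delta_v+z(\delta_{v'}-\delta_v).$$

For integers $0\le z<6k$, define the *permitted displacements*

$$P_z=\{\gamma+z(\gamma'-\gamma):\ \gamma,\gamma'\in\{0,1,2\},\ \gamma\ne\gamma'\}.$$

This set has at most six elements, each of absolute value at most $12k$.

For $y\in X$, let $\ell_{y,j}(x)$ be $x_j$ if $y_j=1$ and $1-x_j$ otherwise. It is an affine function, and on sites it equals $[x_j=y_j]$. A *probe* is specified by a sign, an edge $e$, a site $y$, a set $I\subseteq\{1,\dots,k\}$, and an integer $z\ge0$ with $z+|I|<6k$. It is the affine map

$$\alpha(x)=\pm\,t_e\Big(z+\sum_{j\in I}\ell_{y,j}(x)\Big).$$

Probes are counted once for each specification, so they form at most $6k|E|m^2$ pairs $\alpha,-\alpha$. A *triple* is an $(x,e,z)$ with $x\in S'$, $e\in E$ and $0\le z<6k$. For $g\in H$ define

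$$\Psi_1(g)=\sum_{\text{probes }\alpha}\big(\Phi(g^\alpha)-\Phi(f^*)\big),$$

$$\Psi_2(g)=\sum_{\text{triples }(x,e,z)}\Big(1-\sum_{a\in P_z}\big(g^{t_e(z)}_x(p_x+a+1)-g^{t_e(z)}_x(p_x+a)\big)\Big).$$

Put $M=m^4W^2$ and $\Psi=\Psi_1+M\Psi_2$. Up to a known constant, $\Psi$ is an integer combination of polynomially many values of $g$, with polynomially bounded coefficients. Use Lemma 4 to minimize it, and record also the values of every $g^{t_e(z)}$ on all the windows. Then proceed as follows.

1. If the minimum exceeds $M$, answer that the graph is not colorable.
2. Otherwise, if some $g^{t_e(z)}$ is split on at least $\theta$ windows, return it.
3. Otherwise answer that the graph is colorable.

Claim: Each of these three actions is correct.

proof (action 1): Let $w\in\{0,1,2\}^n$ be a proper coloring. We exhibit a $g$ with $\Psi(g)\le M$. By (I1), $H$ contains

$$g(x,u,t)=f^*(x,u-\eta\,w\cdot t).$$

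For every triple, $a_0=w\cdot t_e(z)$ lies in $P_z$, and $g^{t_e(z)}_x(i)=f^*_x(i-a_0)$. The difference indexed by $a$ in $\Psi_2$ therefore equals $[a=a_0]$, all the arguments being inside the window. So $\Psi_2(g)=0$.

Now fix a probe $\alpha$ and a site $x\in S$. The number $a=w\cdot\alpha(x)$ is an integer with $|a|\le12k$. Shifting the index of summation gives

$$\Phi_x(g^\alpha)+\Phi_x(g^{-\alpha})-2\Phi_x(f^*)=-\sum_i\big(\omega(i+a-\tau_x)+\omega(i-a-\tau_x)-2\omega(i-\tau_x)\big)f^*_x(i).$$

This holds whether or not $f^*$ is split at $x$. At most $3W$ terms are non-zero, and each has absolute value at most $4Wa^2$. The expression is thus at most $1728k^2W^2$. Summing over sites and pairs of probes,

$$\Psi_1(g)\le10368\,k^3|E|\,m^3W^2\le M .$$

proof (action 2): Suppose $\Psi(g)\le M$. By (I2) and the optimality of $f^*$, every term of $\Psi_1$ is non-negative. Hence $\Psi_2(g)\le1$. The sum $\Psi_2$ has at most $6k|E|m$ terms, each at least $-5$. So $\Psi_1(g)\le M(1+30k|E|m)\le m^6W^2$, and therefore

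$$0\le\Phi(g^\alpha)-\Phi(f^*)\le m^6W^2\qquad\text{for every probe }\alpha. \tag{2}$$

The constant maps $t_e(z)$ are probes, with $I=\emptyset$. So $(*)$ applies to each $g^{t_e(z)}$, and none of these functions is flat on any window. Action 2 is thus an instance of outcome (b).

proof (action 3): Call a triple $(x,e,z)$ *good* if $g^{t_e(z)}_x$ is a step at $p_x+a$ for some $a\in P_z$. Since action 2 was not taken, there are at most $6k|E|\theta$ triples at which $g^{t_e(z)}$ is split, and each contributes at least $-5$ to $\Psi_2$. By $(*)$, every other triple contributes 0 if it is good and 1 if it is not. As $\Psi_2(g)\le1$, the number of triples that are not good is at most

$$1+36k|E|\theta<m/16\le|S'| .$$

So there is a site $y\in S'$ all of whose triples are good. For each vector $t=t_e(z)$, let $\psi(t)$ be the integer such that $g^t_y$ is a step at $p_y+\psi(t)$. This integer depends only on the vector $t$, and $\psi(t_e(z))\in P_z$.

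Fix an edge $e$, and put

$$\psi_e(z)=\psi(t_e(z)),\qquad \varphi(z)=\Phi_y(g^{t_e(z)})-\Phi_y(f^*).$$

We isolate $\varphi$ by repeated differencing, a classical device for sums of ridge functions (see [10]). Fix $0\le z<5k$, and let $\alpha_I$ be the probe specified by $(+,e,y,I,z)$. Writing $\Delta$ for the forward difference, we have

$$\sum_{I\subseteq\{1,\dots,k\}}(-1)^{k-|I|}\big(\Phi(g^{\alpha_I})-\Phi(f^*)\big)=\Delta^k\varphi(z). \tag{3}$$

To see this, note that $\Phi_x(g^\alpha)$ depends on $\alpha$ only through $\alpha(x)$. If $x\ne y$, choose $j$ with $x_j\ne y_j$. Adding $j$ to $I$, or removing it, reverses the sign and leaves $\alpha_I(x)$ unchanged, so the contributions of $x$ cancel. At the site $y$ we have $\alpha_I(y)=t_e(z+|I|)$, which gives (3).

By (2) and (3), $|\Delta^k\varphi(z)|\le m^7W^2$. Put $q=p_y-\tau_y$. For every $0\le z<6k$ we have $\varphi(z)=V(q+\psi_e(z))-V(q)$, and the bound on $\omega'$ gives

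$$|\varphi(z)-\omega(q)\psi_e(z)|\le144k^2W^2 .$$

By (1), $|\omega(q)|\ge\Lambda W^2/4$. Thus, for $0\le z<5k$,

$$|\Delta^k\psi_e(z)|\le\frac{m^7W^2+144k^2mW^2}{m^8W^2/4}<1 .$$

The left side is an integer, so it is zero. Hence $\psi_e$ agrees on $\{0,\dots,6k-1\}$ with a polynomial of degree less than $k$.

At each of these $6k$ points, the polynomial equals one of the six functions $\gamma+z(\gamma'-\gamma)$ with $\gamma\ne\gamma'$. It equals one of them at $k$ or more points, and therefore identically. For $e=(v,v')$, the values $\psi(\delta_v)=\psi_e(0)$ and $\psi(\delta_{v'})=\psi_e(1)$ are then distinct elements of $\{0,1,2\}$. This holds for every edge, so $v\mapsto\psi(\delta_v)$ properly colors the non-isolated vertices. □

**Proof of Theorem 1.** Put $\eta_r=Q^{-r}$. For each site choose an offset $o_x$, independently and uniformly from the multiples of $\eta_R$ in $[0,1)$. The *level-$r$ grid* at $x$ is $o_x+\eta_r\mathbb Z$. A *level-$r$ cell* is the closed interval between two consecutive points of this grid.

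The algorithm runs in rounds $r=1,\dots,R$. At the start of round $r$ it holds a set of *live* sites. Each live site $x$ has a level-$(r-1)$ cell $C_x$ whose two ends carry different labels, and some single member of $H_0$ takes all these labels.

Initially every site is live and $C_x=[o_x-1,o_x]$, with label 0 on the left and 1 on the right. To justify these labels, take the function and the line of (T1). By (T3), the line is a finite union of points and intervals on which the function is constant. Both values occur on intervals of positive length, so two such intervals with different values share an endpoint. By invariance, $H_0$ then has a member equal to 0 for $u\in[-1,-\eta_R]$ and to 1 for $u\in[0,1]$, at every $x$.

Round $r$ has three steps.

1. **Refine.** Extend the labels to the midpoints of all the live intervals by Lemma 4, and keep at each site the half whose ends have different labels. After $B$ such bisections, each live site has a level-$r$ cell $[c_x,c_x+\eta_r]\subseteq C_x$. Take the window with center $c_x$ and spacing $\eta_r$. Retire the site if this window is not contained in $C_x$. Extend the labels to the remaining windows, obtaining the values of some $f_0\in H_0$. This function has a change between $i=0$ and $i=1$ in every window.

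2. **Test.** If $f_0$ is split on at least $\theta_0$ windows, put $f=f_0$. Otherwise retire the sites where $f_0$ is split, report failure if fewer than $m/2$ sites remain, and apply Lemma 5. Stop in case (a) or (c). In case (b), let $f$ be the function returned.

3. **Choose.** At each live site, replace $C_x$ by a level-$r$ cell of the window across which $f$ changes, labelled by $f$. If $f$ is clean there, the cell is unique. If $f$ is split, toss a fair coin to choose between the first two such cells.

Report failure if all $R$ rounds are completed. Any answer comes from Lemma 5 and is therefore correct. Coordinates have $O(BR)$ bits, so the running time is polynomial. It remains to bound the probability of failure.

All the labelled endpoints lie in the fixed set

$$U=X\times(\eta_R\mathbb Z\cap[-1,1]).$$

Call the restriction to $U$ of a member of $H_0$ a *pattern*. The number of patterns is at most

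$$(4mQ^R)^d\le2^{(B/2)(B^7+B)}\le2^{D-10}. \tag{4}$$

By (T3), at each site a pattern has at most $2^d$ changes between neighboring points of $U$.

Claim A: Except with probability $2^{-10}$, step 1 retires fewer than $D$ sites in every round.

proof: Call a pattern *close* at $x$ if it has a change from $(x,u)$ to $(x,u+\eta_R)$ where, for some $1\le r\le R$, the point $u$ is within $3W\eta_r$ of the level-$(r-1)$ grid at $x$. The pattern of any function taking the labels after the bisections is close at every site that step 1 retires in that round.

For fixed $u$ and $r$, the random offset puts $u$ this near the grid with probability at most $(6W+1)/Q$. So a fixed pattern is close at $x$ with probability at most

$$7WR\,2^d/Q\le1/(2m).$$

These events are independent for different sites. The pattern is therefore close at $D$ or more sites with probability at most $m^D(2m)^{-D}=2^{-D}$. Now sum over patterns using (4).

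Claim B: Except with probability $2^{-9}$, the following holds initially and after every completed round. For every set $Y$ of live sites, at most $B|Y|+D$ coins have been tossed at sites of $Y$.

proof: Fix the offsets, a pattern, and a set $Y\subseteq X$. Let $\kappa_x$ be the number of coins tossed at $x$ so far. Let $N_x$ be the number of changes of the pattern inside $C_x$, where a retired site keeps its last cell. Consider

$$\Pi=\prod_{x\in Y}2^{\kappa_x}N_x .$$

Initially $\Pi\le2^{d|Y|}$. A new cell always lies inside the old one. When a coin is tossed, the two candidate cells have disjoint interiors, so the expected value of $N_x$ is at least halved. The coins are independent, so $\Pi$ is a non-negative supermartingale. By the maximal inequality, the probability that it ever reaches $2^{B|Y|+D}$ is at most

$$2^{-(B-d)|Y|-D}\le(2m)^{-|Y|}\,2^{-D}.$$

The sum of these bounds over all $Y$ is $(1+1/(2m))^m\,2^{-D}<2^{1-D}$. By (4), except with probability $2^{-9}$, this happens for no pattern and no $Y$.

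If all the sites of $Y$ are live, some pattern takes their current labels. For that pattern every $N_x\ge1$, so $2^{\sum_{x\in Y}\kappa_x}\le\Pi$. The claim follows.

Suppose now that the conclusions of both claims hold. Group the sites by the round in which they are retired, with one more group for those never retired. Apply Claim B to each retired group at the start of its round of retirement, and to the last group after the last completed round. The total number of coins tossed is at most

$$Bm+(R+1)D\le2B^{16}.$$

Every completed round tosses at least $\theta_0$ coins, so at most $2B^5<R$ rounds are completed. Every completed round that uses Lemma 5 tosses at least $\theta$ coins, so there are at most $2B^3$ such rounds. The number of retired sites is therefore at most

$$RD+\theta_0(2B^3+1)\le4B^{14}<m/2 .$$

Thus failure can come only from outcome (c) of Lemma 5. The total probability of failure is at most $2^{-10}+2^{-9}+R\,2^{-m/32}<1/2$. □

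**Proof of Corollary 2.** Since $d$ is polynomial in $s$, the choice $s=2n$ meets the condition of Theorem 1 for all large $n$. Repeating the algorithm until it answers gives a zero-error reduction from 3-colorability.

The second statement follows by the standard argument of Pitt and Valiant [21]. A proper agnostic learner returns, with high probability, an efficiently evaluable member of $H_s$ whose error rate is within $\epsilon$ of the best. It runs in time polynomial in $s$, $1/\epsilon$ and the length of the examples. Run it on the uniform distribution over $T$ with $\epsilon=1/(2|T|)$. The result minimizes $\mathrm{err}(\cdot,T)$. So *MaxPerf* is in $BPP$, whence $NP\subseteq BPP$ and $NP=RP$. □

**Proof of Theorem 3.** We use two published bounds.

- If a class with $p$ real parameters is computed in at most $L$ arithmetic, exponentiation and branching steps, then its VC dimension is $O(p^2L^2)$. This is due to Karpinski and Macintyre [18]; see [2, Theorem 8.14].
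- The zero set in $\mathbb R^\nu$ of a polynomial of degree at most 4 in $y_1,\dots,y_\nu,e^{y_1},\dots,e^{y_\nu}$ has at most $2^{O(\nu^2)}$ connected components. This is due to Khovanskii [19].

Assign the input posts independently and uniformly to $s'=\lfloor s^{\varepsilon/2}\rfloor$ groups. A node that reads input posts misses a given group with probability at most $\exp(-s^{\varepsilon/2})$. For large $s$, therefore, with probability at least $1/2$ every such node reads a post from every group. Repeat the assignment until this is so.

Feed all the posts of a group the same number, and let $H$ be the resulting class on $\mathbb R^{s'}$. A query about $H$ is then a query about $A_s$. Each node that reads the input can form an arbitrary affine function of the $s'$ variables, so $H$ is affine-invariant. We check that it is $s^{O(1)}$-tame.

(T1): Take a path from an input post to the output node, and set all weights off the path to zero. Regard each signal on the path as a function of the value $u$ at that post. We keep it continuous at $u=0$ and $u=1$, with different values there. At node $v$ this is done by choosing the weight and bias to send the two incoming values to two points of continuity at which $\chi_v$ differs. At the output node, send them to $-1$ and $1$. The network then answers 0 near $u=0$ and 1 near $u=1$.

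(T2): Apply the first bound, counting the constants of the programs as parameters.

(T3): Fix a configuration and a line. On that line the network is a program of $L=s^{O(1)}$ steps in one real variable. It has at most $3^L$ execution paths, one for each sequence of tested signs.

Fix a path and introduce a variable for each intermediate value. Every step becomes an equation of degree at most 2 in the variables and their exponentials. A sign condition on $y$ is written as $y=0$ or $y=\pm e^{y'}$, and a non-zero divisor $y$ as $yy'=1$, with $y'$ a new variable. Summing the squares gives one equation of degree at most 4 in $O(L)$ variables.

The points of the line that follow the path form a projection of the zero set of this equation. By the second bound they form at most $2^{O(L^2)}$ intervals, counting single points as intervals. The whole line is thus divided into $2^{O(L^2)}$ intervals on which the answer is constant.

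Now take $s$ polynomial in $n$ and large enough that $s'\ge2n$, and apply Theorem 1 to $H$. For the statement about circuits, supply the grouping as advice. □

**Corollary 6** *Fix a rational $\pi$ with $1/2<\pi<1$. In Corollary 2 and Theorem 3, MaxPerf may be replaced by the question whether some classifier is correct on at least a fraction $\pi$ of the items.*

Proof: Given $(T,b)$, add $j$ pairs of items with equal stimuli and opposite responses. Each pair forces exactly one error. Since $2(1-\pi)<1$, some $j=O(|T|)$ satisfies $(1-\pi)(|T|+2j)\le b+j$. Choose $l\ge0$ with

$$\lfloor(1-\pi)(|T|+2j+l)\rfloor=b+j .$$

Form two tasks by adding $l$ copies of $(\mathbf 0,0)$ or $l$ copies of $(\mathbf 0,1)$. Every classifier is correct on the added copies in one of the two. So accuracy $\pi$ is attainable on at least one of these tasks exactly when $(T,b)\in MaxPerf$. □

**Corollary 7** *In Theorem 3, let the output node apply the logistic function to its sum. The conclusions still hold if an item counts as correct when the output is within $0.1$ of its response. They also hold for deciding whether the infimum of the total absolute error is at most $b$.*

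Proof: Let $b^*$ be the least number of errors with a threshold output. We show that both new optima equal $b^*$.

For $0<\xi<1$, comparing the logistic output with $\xi$ gives a threshold-output configuration with a shifted bias. That configuration makes at least $b^*$ errors. Taking $\xi=1/2$ gives the lower bound for the first criterion, and integrating over $\xi$ gives it for the second.

Conversely, take a configuration with $b^*$ errors. Lower its output bias slightly, so that its answers on the task are unchanged and no sum is zero. Then multiply the output weights and bias by a factor tending to infinity. On every item the logistic output tends to the threshold output, which gives both upper bounds. □
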